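# WHOLE-SEQUENCE CONVERGENCE OF AN INERTIAL HYBRID TSENG METHOD FOR QUASI-MONOTONE VARIATIONAL INEQUALITIES: A SHARP DIMENSION THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial hybrid Tseng method of Owolabi, Mewomo, Yao and Qin is designed to find a Minty solution of a quasi-monotone variational inequality that is also a common fixed point. Its iterates can miss this target, and we ask whether they converge at all. We assume that the target set is nonempty, that the Bregman function is strongly convex and uniformly smooth on bounded sets, and that the operator is uniformly continuous on bounded sets (Lipschitz on them when fixed point mappings are present). We prove that the method always converges in dimension at most two. In $\mathbb R^3$ it can diverge, for a smooth operator and suitable admissible parameters, with no constraints at all. Without fixed point mappings, we prove strong convergence in reflexive Banach spaces, with no weak continuity assumption, if the operator is cyclically quasi-monotone or its local Minty solutions are global. Under the latter condition, one fixed point mapping can destroy convergence in $\mathbb R^4$.

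**Keywords.** Bregman distance; Curves of constant width; Hybrid projection method; Local Minty solutions; Quasi-monotone variational inequalities.

## 1. Introduction

Let $X$ be a real reflexive Banach space, let $C\subset X$ be nonempty, closed and convex, and let $B:X\to X^*$ be continuous. We write $VI(C,B)$ for the set of $\bar x\in C$ satisfying
$$\langle B\bar x,x-\bar x\rangle\ge0,\quad\forall x\in C,\tag{1.1}$$
and $M$ for the set of Minty solutions, that is, of $\bar x\in C$ satisfying
$$\langle Bx,x-\bar x\rangle\ge0,\quad\forall x\in C.\tag{1.2}$$
One has $M\subset VI(C,B)$. For quasi-monotone $B$ the inclusion can be strict, because $B$ may have zeros outside $M$.

These zeros complicate the analysis of Tseng's method [14]. Liu and Yang [10] proved its weak convergence in Hilbert spaces when there are finitely many of them and $B$ is Lipschitz and sequentially weakly continuous. Wang, Liu and Yang [15] replaced finiteness by a separation condition. They also obtained strong convergence under a growth condition along the iterates.

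Another approach projects a fixed anchor $x_1$ onto outer approximations of the solution set. If all half-spaces are kept, these sets are nested and a Cauchy argument applies; see Bauschke, Chen and Wang [3]. The cheaper hybrid method of Haugazeau [9] keeps two:
$$x_{n+1}=P_{E_n\cap H_n}x_1,\qquad H_n=\{r:\langle r-x_n,x_1-x_n\rangle\le0\}.$$
Its standard theory [4, 5] requires the weak cluster points to belong to a set contained in every $E_n$. Inertial versions built on Tseng's step were studied for monotone operators by Thong, Vinh and Hieu [13] and by Reich et al. [12].

Owolabi, Mewomo, Yao and Qin [11] extended this scheme to quasi-monotone operators and fixed point constraints (Algorithm 3.3 below). Their Lemma 4.3 says that a weak cluster point is a Minty solution *or a zero of $B$*. The proof of their Theorem 4.4 uses only the first alternative, but the second does occur (Remark 3.4). The standard theory then gives no information. This raises the following question.

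*Must the hybrid iterates converge even when they do not approach a Minty solution?*

Under Assumptions 3.1 and 3.2, we give the following answers.

1. They converge if $\dim X\le2$ (Theorem 4.4).
2. In $\mathbb R^3$ they can accumulate on a closed curve, even with $C=\mathbb R^3$ and no fixed point mappings (Example 5.2).
3. Without fixed point mappings, they converge strongly in any dimension if $B$ is cyclically quasi-monotone, or if its local Minty solutions are global (Theorem 4.5). This covers gradients of quasiconvex functions and, when $C$ has interior points, operators with a nowhere dense zero set. No weak continuity, separation or growth condition is needed.
4. With one fixed point mapping, they can diverge in $\mathbb R^4$ although local Minty solutions are global (Example 5.3).

When the limit exists, it solves (1.1) provided that $B$ or the gradient of the Bregman function is Lipschitz near it (Theorem 4.6).

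Section 2 collects the tools and Section 3 states the method. The convergence theorems are proved in Section 4, the counterexamples are built in Section 5, and Section 6 concludes.

## 2. Preliminaries

Let $g:X\to\mathbb R$ be Fréchet differentiable and $\tau$-strongly convex. Its Bregman distance satisfies
$$D(x,y):=g(x)-g(y)-\langle\nabla g(y),x-y\rangle\ge\tfrac\tau2\|x-y\|^2$$
and the three-point identity
$$D(r,u)=D(r,t)+D(t,u)+\langle\nabla g(t)-\nabla g(u),r-t\rangle.\tag{2.1}$$
Consequently, if $\nabla g(t)=\sum_i\delta_i\nabla g(u_i)$ is a convex combination, then
$$\sum_i\delta_iD(r,u_i)=D(r,t)+\sum_i\delta_iD(t,u_i),\quad\forall r\in X.\tag{2.2}$$
The Bregman projection $c=\Pi_Cx$ minimizes $D(\cdot,x)$ on $C$. It is characterized by $\langle\nabla g(c)-\nabla g(x),r-c\rangle\ge0$ for $r\in C$. The maps $\nabla g^*=(\nabla g)^{-1}$ and $\Pi_C\nabla g^*$ are $1/\tau$-Lipschitz.

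A mapping $T:X\to X$ with fixed point set $F(T)\neq\emptyset$ is Bregman quasi-nonexpansive if $D(r,Tx)\le D(r,x)$ for all $r\in F(T)$ and $x\in X$. We write $\hat F(T)$ for the set of weak limits of sequences with $\|u_n-Tu_n\|\to0$.

For $u,x\in C$, we say that $u$ *cuts off* $x$ if $\langle Bu,x-u\rangle>0$. For $K\subset C$, let $M(K)$ be the set of points of $C$ that are cut off by no point of $K$. It is closed and convex, and $M(C)=M$.

**Definition 2.1.**

(i) $B$ is *quasi-monotone* on $C$ if no two points of $C$ cut off each other.

(ii) $B$ is *cyclically quasi-monotone* on $C$ [7] if there is no finite cycle in $C$ in which each point cuts off the next.

(iii) A point $u\in C$ is *safe at* $x\in C$ if $u\in M(V)$ for some neighborhood $V$ of $x$ in $C$. If $x$ is safe at itself, it is a *local Minty solution* [1].

(iv) $B$ has *property* (L) if every local Minty solution belongs to $M$.

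The gradient of a differentiable quasiconvex function is cyclically quasi-monotone, since the function strictly increases from $u$ to any point that $u$ cuts off.

In the rest of this section, $B$ is continuous and quasi-monotone. The next lemma is the averaging argument of Aussel and Hadjisavvas [1], combined with the KKM argument of [6].

**Lemma 2.2.**

(i) *If $u$ cuts off $x$, then $u$ is safe at $x$.*

(ii) *If $x$ is a convex combination of points that are safe at $x$, then $x$ is a local Minty solution.*

(iii) *Under* (L), *$K\cap M(K)\ne\emptyset$ for every nonempty weakly compact convex $K\subset C$.*

*Proof.* In (i), $u$ cuts off every $y$ near $x$, so no such $y$ cuts off $u$. Part (ii) follows from the convexity of $M(V)$.

For (iii), put $A(y)=K\cap M(\{y\})$ for $y\in K$. By (i), (ii) and (L), no point of $\operatorname{conv}\{y_1,\dots,y_k\}$ is cut off by all the $y_i$. Hence this hull is covered by $A(y_1),\dots,A(y_k)$. Fan's lemma [8] states that weakly compact sets with this covering property have a common point. □

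**Lemma 2.3.** *Property* (L) *holds in each of the following cases:*

(i) *$VI(C,B)\setminus M$ contains no nondegenerate segment;*

(ii) *$\operatorname{int}C\ne\emptyset$ and $B$ vanishes identically on no nonempty open subset of $C$.*

*Proof.* Suppose that a local Minty solution $p$ is cut off by $u$. For small $s>0$, the point $x=(1-s)p+su$ is cut off by $u$, and $p$ is safe at $x$. By Lemma 2.2, $x$ is a local Minty solution outside $M$. Testing with $x+t(r-x)$, $r\in C$, and letting $t\downarrow0$ shows that $x\in VI(C,B)$. So the hypothesis of (i) fails.

If $\operatorname{int}C\neq\emptyset$, continuity lets us take $u\in\operatorname{int}C$. There are then an open ball $U\subset C$ about $u$ and a neighborhood $V$ of $x$ such that $p\in M(V)$ and each point of $U$ cuts off each point of $V$. Thus $M(V)$ contains the open ball $(1-s)p+sU$ about $x$. For $y\in V$ in this ball, $\langle By,r-y\rangle\le0$ for all $r$ near $y$, whence $By=0$. So the hypothesis of (ii) fails. □

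## 3. The Method

**Assumption 3.1.**

(a) $B$ is quasi-monotone on $X$ and uniformly continuous on bounded sets.

(b) $T_1,\dots,T_N$ are Bregman quasi-nonexpansive, with $\hat F(T_i)=F(T_i)$. Writing $F=\bigcap_iF(T_i)$, we have $\Gamma:=M\cap F\ne\emptyset$.

(c) Either every $T_i$ is the identity $I$, or $B$ is Lipschitz on bounded sets.

(d) $\{\theta_n\}$ is bounded, $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\rho_n\ge0$ and $\sum\rho_n<\infty$. The weights $\delta_{n,i}>0$ satisfy $\sum_{i=0}^N\delta_{n,i}=1$ and $\liminf_n\delta_{n,i}>0$.

**Assumption 3.2.** The function $g$ is Fréchet differentiable and $\tau$-strongly convex, and $\nabla g$ is bounded and uniformly continuous on bounded sets.

---

**Algorithm 3.3** ([11, Algorithm 3.3]).

**Step 0:** Choose $x_0,x_1,v\in X$, $\lambda_1>0$ and $\sigma\in(0,\tau)$. For $n=1,2,\dots$ perform Steps 1–5.

**Step 1:** $w_n=\nabla g^*\big(\nabla g(x_n)+\theta_n(\nabla g(x_n)-\nabla g(x_{n-1}))\big)$.

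**Step 2:** $y_n=\Pi_C\nabla g^*(\nabla g(w_n)-\lambda_nBw_n)$.

**Step 3:** $z_n=\nabla g^*(\nabla g(y_n)-\lambda_n(By_n-Bw_n))$.

**Step 4:** $s_n=\nabla g^*\big(\delta_{n,0}\nabla g(z_n)+\sum_{i=1}^N\delta_{n,i}\nabla g(T_iz_n)\big)$ and $t_n=\nabla g^*\big(\alpha_n\nabla g(v)+(1-\alpha_n)\nabla g(s_n)\big)$.

**Step 5:** $x_{n+1}=\Pi_{E_n\cap H_n}x_1$, where
$$\begin{aligned}
E_n&=\{r:D(r,t_n)\le\alpha_nD(r,v)+(1-\alpha_n)[D(r,w_n)-\mu_n]\},\\
H_n&=\{r:\langle\nabla g(x_n)-\nabla g(x_1),r-x_n\rangle\ge0\},\\
\mu_n&=\Big(1-\frac{\sigma\lambda_n}{\tau\lambda_{n+1}}\Big)\big(D(z_n,y_n)+D(y_n,w_n)\big),\\
\lambda_{n+1}&=\min\Big\{\frac{\sigma\|w_n-y_n\|}{\|Bw_n-By_n\|},\ \lambda_n+\rho_n\Big\}.
\end{aligned}$$
The last quotient is read as $+\infty$ if $Bw_n=By_n$.

---

**Remark 3.4.** The iterates need not approach $\Gamma$. Take the operator of [11, Example 5.1], for which $C=[-1,1]$, $Bx=x^2$ on $C$ and $M=\{-1\}$. Let $g(x)=x^2/2$, $T_i=I$, $\theta_n=\rho_n=0$, $\lambda_1\le1$ and $x_1\in(0,1)$. If $x_n\in[0,x_1]$, then $y_n\ge0$, so $0\in E_n$ by (4.3) below. By induction, $0\in H_n$ and $x_n\in[0,x_1]$ for all $n$.

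## 4. Convergence Analysis

Assumptions 3.1 and 3.2 are in force throughout this section. Put $G=D(\cdot,x_1)$ and $K(\rho)=\{r\in C:G(r)\le\rho\}$. The function $G$ is convex and Lipschitz on bounded sets, and $K(\rho)$ is weakly compact. Define the affine functions
$$h_n(r)=\langle\nabla g(x_n)-\nabla g(x_1),r-x_n\rangle=G(r)-G(x_n)-D(r,x_n),\tag{4.1}$$
$$f_n(r)=D(r,w_n)-D(r,s_n)-\mu_n+\kappa_n,\tag{4.2}$$
where $\kappa_n=\frac{\alpha_n}{1-\alpha_n}D(t_n,v)+D(t_n,s_n)$. Then $H_n=\{h_n\ge0\}$ and, by (2.2), $E_n=\{f_n\ge0\}$. Taking $r=s_n$ in (2.2) gives $\kappa_n\le\frac{\alpha_n}{1-\alpha_n}D(s_n,v)$. Also $\kappa_n>0$ unless $s_n=v$.

**Lemma 4.1.** *The algorithm is well defined, $\Gamma\subset E_n\cap H_n$, and*
$$f_n(r)\ge\kappa_n+\lambda_n\langle By_n,y_n-r\rangle,\quad\forall r\in\operatorname{conv}(C\cap F).\tag{4.3}$$
*Moreover, there are $a_n,b_n\ge0$ with*
$$h_{n+1}=a_nh_n+b_nf_n,\qquad a_nh_n(x_{n+1})=0.\tag{4.4}$$
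*If $x_{n+1}\ne x_n$, then $b_n>0$ and $f_n(x_n)<0$.*

*Proof.* The first estimate follows [11, Lemma 4.2]. For $r\in C$, two applications of (2.1) and the characterization of $y_n$ give
$$D(r,w_n)-D(r,z_n)\ge D(z_n,y_n)+D(y_n,w_n)-\lambda_n\langle Bw_n-By_n,z_n-y_n\rangle+\lambda_n\langle By_n,y_n-r\rangle.$$
Since $\lambda_{n+1}\|Bw_n-By_n\|\le\sigma\|w_n-y_n\|$, the first three terms on the right sum to at least $\mu_n$. For $r\in F$, (2.2) gives $D(r,s_n)\le D(r,z_n)$. This proves (4.3) on $C\cap F$, hence on its convex hull. In particular $\Gamma\subset E_n$. As $H_1=X$ and $E_n\cap H_n\subset H_{n+1}$, induction gives $\Gamma\subset H_n$.

The point $x_{n+1}$ minimizes $G$ under two affine constraints. By Farkas' lemma, there are $a_n,b_n\ge0$ with
$$\nabla G(x_{n+1})=a_n\nabla h_n+b_n\nabla f_n,\qquad a_nh_n(x_{n+1})=b_nf_n(x_{n+1})=0.$$
This yields (4.4). If $x_{n+1}\ne x_n$, then $G(x_{n+1})\ge G(x_n)$ and (4.1) give $b_nf_n(x_n)=h_{n+1}(x_n)<0$. □

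**Lemma 4.2.** *The sequence $\{x_n\}$ is bounded, and $G(x_n)$ increases to a finite limit $R$. The differences $x_{n+1}-x_n$, $w_n-x_n$, $y_n-x_n$, $z_n-x_n$ and $T_iz_n-z_n$ tend to $0$ in norm.*

*Proof.* By (4.1), $G(x_n)\le G(q)$ for $q\in\Gamma$, and $D(x_{n+1},x_n)\le G(x_{n+1})-G(x_n)$. Thus $\{x_n\}$ is bounded, $R$ exists, $x_{n+1}-x_n\to0$, and hence $w_n-x_n\to0$.

Since $0<\lambda_{n+1}\le\lambda_n+\rho_n$, the limit $\lambda=\lim\lambda_n\ge0$ exists. The operator $B$ is bounded on bounded sets, so $\{y_n\}$ and $\{z_n\}$ are bounded. So is $\{s_n\}$, because $D(q,s_n)\le D(q,z_n)$. Therefore $\kappa_n\to0$, and $f_n(x_{n+1})\ge0$ gives
$$\limsup_n\big(D(x_{n+1},s_n)+\mu_n\big)\le0.\tag{4.5}$$

Suppose that $\|y_n-w_n\|\ge\varepsilon>0$ along a subsequence. Along it, $\limsup\lambda_n/\lambda_{n+1}\le1$. This is clear if $\lambda>0$, and for $\lambda=0$ it follows from
$$\frac{\lambda_n}{\lambda_{n+1}}\le\max\Big\{1,\frac{\lambda_n\|Bw_n-By_n\|}{\sigma\varepsilon}\Big\}.$$
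Then $\liminf\mu_n>0$ along the subsequence, contrary to (4.5). Hence $y_n-w_n\to0$, and uniform continuity gives $z_n-y_n\to0$.

For the last assertion we may assume that $B$ is Lipschitz on bounded sets. Then $\lambda>0$, so $\mu_n\ge0$ eventually, and (4.5) gives $s_n-z_n\to0$. By (2.2),
$$\delta_{n,i}D(s_n,T_iz_n)\le D(q,z_n)-D(q,s_n)\to0.$$
Thus $T_iz_n-z_n\to0$. □

The next lemma is the geometric core of the dimension-free result. If a sublevel set $K$ stays away from $M$, then $M(K)$ contains a homothetic copy of $K$ at a slightly higher level.

**Lemma 4.3.** *Let $B$ have property* (L) *or be cyclically quasi-monotone on $C$. Suppose that $K=K(\rho)\ne\emptyset$ and $M\cap K(\rho+\eta)=\emptyset$, where $\eta>0$. Then there are $\hat p\in M(K)$ and $\beta\in(0,1)$ such that*
$$G(\hat p)<\rho+2\eta,\qquad(1-\beta)\hat p+\beta K\subset M(K).$$

*Proof.* Put $K'=K(\rho+\eta)$. We first find $p\in K'\cap M(K)$, $u\in C$ and $\varepsilon>0$ such that $U=\{u'\in C:\|u'-u\|\le\varepsilon\}$ satisfies
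$$(1-s)p+sU\subset M(K)\quad\text{for all small }s>0.\tag{4.6}$$

**CASE A: property (L).** Take $p\in K'\cap M(K')$ by Lemma 2.2. Since $p\notin M$, some $u\in C$ cuts off $p$. Choose $\varepsilon$ so that every point of $U$ cuts off every $x\in C$ with $\|x-p\|\le\varepsilon$. Fix $t\in(0,1)$ with $t\operatorname{diam}K'<\varepsilon/2$. For $y\in K$ and $u'\in U$, put
$$r=(1-s)p+su',\qquad x=(1-t)r+ty.$$
Convexity gives $G((1-t)p+ty)\le\rho+\eta-t\eta$. Hence, for all small $s$ and uniformly in $y$ and $u'$,
$$\|x-p\|<\varepsilon,\qquad G(x)<\rho+\eta.$$
The first inequality shows that $u'$ cuts off $x$. The second shows that $K'$ is a neighborhood of $x$ in $C$, so $p$ is safe at $x$.

If $y$ cut off $r$, it would also cut off $x$. Then $p,u',y$ would all be safe at their convex combination $x$. This would make $x$ a local Minty solution that is cut off by $u'$, contrary to (L). Thus (4.6) holds.

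**CASE B: cyclic quasi-monotonicity.** Call a finite sequence in $C$ a chain if each point cuts off the next. Let $K^+\supset K$ be the set of endpoints of chains, possibly of length zero, that start in $K$.

We claim that some $p\in K$ is cut off by no point of $K^+$. Otherwise, by weak compactness, finitely many $u_1,\dots,u_k\in K^+$ together cut off all of $K$. Each $u_i$ ends a chain whose first point is cut off by some $u_j$. So each $u_i$ is reached from some $u_j$ by a chain of positive length, and this produces a cycle. The claim follows.

Since $p\notin M$, there are $u$ and $\varepsilon$ such that every point of $U$ cuts off $p$. Then $U\cap K^+=\emptyset$, so $U\subset M(K)$. As $p\in M(K)$, convexity gives (4.6).

In either case, choose $\gamma\in(0,1)$ with $(1-\gamma)u+\gamma K\subset U$, and set
$$\beta=s\gamma,\qquad\hat p=\frac{(1-s)p+s(1-\gamma)u}{1-\beta}.$$
The point $\hat p$ lies between $p$ and $(1-s)p+su$, hence in $M(K)$. Moreover $(1-\beta)\hat p+\beta K\subset(1-s)p+sU$, and $G(\hat p)<\rho+2\eta$ for small $s$. □

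**Theorem 4.4.** *Under Assumptions 3.1 and 3.2, if $\dim X\le2$, then every sequence generated by Algorithm 3.3 converges.*

*Proof.* By Lemma 4.2, the cluster set $\Omega$ is compact, connected and contained in $C\cap F\cap\{G=R\}$. Suppose that it has more than one point, and fix $q\in\Gamma$.

For $\omega\in\Omega$, the affine function $r\mapsto G(r)-R-D(r,\omega)$ is a limit of functions $h_n$. It is therefore nonnegative at $q$, and it vanishes at $\omega$. Consequently,
$$G(r)>R\quad\text{for all }r\in[q,\omega]\setminus\{\omega\}.\tag{4.7}$$
In particular $G(q)>R$, and each ray from $q$ contains at most one point of $\Omega$. This settles the case $\dim X=1$.

Let $\dim X=2$. The set $\{G\le R\}$ lies in an open half-plane with $q$ on its boundary. The polar angle $\varphi$ about $q$ is continuous there and maps $\Omega$ injectively onto a nondegenerate interval. Choose $\omega',\omega''\in\Omega$ with $\varphi(\omega')<\varphi(\omega'')$, both values being interior to this interval.

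Let $\omega_-,\omega_+\in\Omega$ correspond to the endpoints of the interval. We have $G<R$ on the open chord between them. By (4.7), $\omega'$ and $\omega''$ are therefore interior points of the triangle with vertices $q,\omega_-,\omega_+$. Hence (4.3) holds near $\omega'$ and near $\omega''$.

The sequence $\varphi(x_n)$ crosses $\varphi(\omega'')$ upwards and $\varphi(\omega')$ downwards infinitely often. So there are subsequences, indexed by $n$ and by $m$, with
$$x_n\to\omega'',\quad\varphi(x_{n+1})>\varphi(x_n),\qquad x_m\to\omega',\quad\varphi(x_{m+1})<\varphi(x_m).$$
We claim that $f_n(y_m)<0$ for large $n$ and $m$. By (4.1), both $h_n(y_m)$ and $h_{n+1}(y_m)$ tend to $-D(\omega',\omega'')<0$. If $a_n=0$, the claim follows from (4.4).

If $a_n>0$, then $h_n(x_{n+1})=0$. Since $\varphi(y_m)<\varphi(x_n)<\varphi(x_{n+1})$, the ray from $q$ through $x_n$ meets the open segment $(y_m,x_{n+1})$ at a point $x'$, and $h_n(x')<0$. As $h_n\ge0$ on $[q,x_n]$, it follows that $x_n\in[q,x']$. Thus $x_n$ is a convex combination of $q$, $x_{n+1}$ and $y_m$. The function $f_n$ is negative at $x_n$ and nonnegative at $q$ and $x_{n+1}$, so $f_n(y_m)<0$.

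By symmetry, $f_m(y_n)<0$. Now (4.3) shows that $y_n$ and $y_m$ cut off each other, which contradicts quasi-monotonicity. □

**Theorem 4.5.** *Let Assumptions 3.1 and 3.2 hold with every $T_i=I$. If $B$ has property* (L) *or is cyclically quasi-monotone on $C$, then every sequence generated by Algorithm 3.3 converges in norm.*

*Proof.* Suppose that $\{x_n\}$ does not converge, and fix $q\in M$. Here $s_n=z_n$, and (4.3) holds on $C$.

**Step 1: three consequences of nonconvergence.** If $r\in H_n$ for all large $n$, then (4.1) gives $\limsup D(r,x_n)\le G(r)-R$. Since $\{x_n\}$ is not Cauchy, there is $\eta>0$ such that
$$\text{no }r\text{ with }G(r)\le R+3\eta\text{ belongs to }H_n\text{ for all large }n.\tag{4.8}$$
In particular, $M\cap K(R+3\eta)=\emptyset$.

Next, let $c=\Pi_Cx_1$. We have $D(y_n,c)\le G(y_n)-G(c)\to R-G(c)$. Since $\{y_n\}$ does not converge, $\Delta:=R-G(c)>0$.

Finally, infinitely many $n$ satisfy both $x_{n+1}\ne x_n$ and $z_n\ne v$. Otherwise $x_n\to v$ along the indices at which the sequence moves, and hence along all indices. For each such $n$, Lemma 4.1 gives $h_{n+1}(q)\ge b_n\kappa_n>0$.

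**Step 2: bounds for the multipliers.** Put $K=K(R+\eta)$, which contains $c$. Lemma 4.3 provides $\hat p\in M(K)$ and $\beta\in(0,1)$ with $G(\hat p)<R+3\eta$ and
$$p_r:=(1-\beta)\hat p+\beta r\in M(K),\quad\forall r\in K.$$
Choose $k$ such that $h_k(q)>0$, and such that $y_n\in K$ and $G(x_n)\ge R-\Delta/2$ for $n\ge k$. By (4.3) and (4.4),
$$h_{n+1}\ge a_nh_n\quad\text{on }M(K),\qquad n\ge k.\tag{4.9}$$
If $h_n(\hat p)\ge0$ for one $n\ge k$, the same holds for all later $n$, contrary to (4.8). Hence $h_n(\hat p)<0$ for all $n\ge k$.

Let $\pi_n=a_k\cdots a_{n-1}$. Applying (4.9) at $q$ and at $p_c$, and using (4.1), we obtain
$$\pi_nh_k(q)\le h_n(q)\le G(q),$$
$$\pi_nh_k(p_c)\le(1-\beta)h_n(\hat p)+\beta h_n(c)\le-\beta\Delta/2.$$
Thus $\{\pi_n\}$ is bounded above and bounded away from zero.

**Step 3: the Cauchy property.** Put $\ell_n=h_n/\pi_n$. By (4.9), $\ell_n$ is nondecreasing in $n$ on $M(K)$. In particular, the negative sequence $\ell_n(\hat p)$ converges. For $m>n\ge k$, monotonicity at the point $p_{y_n}$ gives
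$$\ell_m(y_n)\ge\ell_n(y_n)-\frac{1-\beta}{\beta}\big(\ell_m(\hat p)-\ell_n(\hat p)\big).$$
Since $y_n-x_n\to0$, the right side tends to $0$ as $n\to\infty$, uniformly in $m>n$. Therefore
$$\sup_{m>n}D(y_n,x_m)=\sup_{m>n}\big(G(y_n)-G(x_m)-\pi_m\ell_m(y_n)\big)\to0.$$
So $\{x_n\}$ is Cauchy, a contradiction. □

Step 3 adapts the classical fact that a sequence which is Fejér monotone with respect to a set with interior converges in norm; see [2]. Here the monotone quantities are the rescaled functions $\ell_n$, and Lemma 4.3 replaces the interior.

**Theorem 4.6.** *Under Assumptions 3.1 and 3.2, suppose that $x_n\to\bar x$ and that $B$ or $\nabla g$ is Lipschitz near $\bar x$. Then $\bar x\in VI(C,B)\cap F$. Moreover, $\bar x=\Pi_\Gamma x_1$ or $B\bar x=0$.*

*Proof.* Lemma 4.2 gives $\bar x\in C\cap F$. Put $e_n=(\nabla g(w_n)-\nabla g(y_n))/\lambda_n$. If $\lim\lambda_n>0$, then $e_n\to0$.

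If $\lambda_n\to0$, then $\lambda_{n+1}<\lambda_n$ infinitely often. For these $n$,
$$0<\sigma\|w_n-y_n\|<\lambda_n\|Bw_n-By_n\|.$$
So $B$ is not Lipschitz near $\bar x$, and hence $\nabla g$ is. The same inequality then gives $e_n\to0$ along these $n$.

In both cases, passing to the limit in $\langle Bw_n-e_n,r-y_n\rangle\ge0$, $r\in C$, proves (1.1).

If $B\bar x\ne0$, choose $e$ with $\langle B\bar x,e\rangle>0$. For $r\in C$ and $t>0$, quasi-monotonicity gives $\langle B(r+te),r+te-\bar x\rangle\ge0$. Letting $t\downarrow0$ shows that $\bar x\in\Gamma$. Finally, $G(\bar x)=R\le G(q)$ for all $q\in\Gamma$. □

**Corollary 4.7.** *Let Assumptions 3.1 and 3.2 hold with every $T_i=I$, and let $B$ or $\nabla g$ be locally Lipschitz. Then Algorithm 3.3 converges strongly to a solution of* (1.1) *in each of the following cases:*

(i) *$B$ is the gradient of a quasiconvex function;*

(ii) *$VI(C,B)\setminus M$ contains no nondegenerate segment, for instance because it is countable;*

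(iii) *$\operatorname{int}C\ne\emptyset$ and the zero set of $B$ has empty interior, for instance because $B\not\equiv0$ is real analytic.*

*Proof.* Combine Lemma 2.3 with Theorems 4.5 and 4.6. □

**Remark 4.8.** The Lipschitz hypothesis in Theorem 4.6 cannot be omitted. Let $X=C=\mathbb R$, $g(x)=\frac12x^2+\frac23|x|^{3/2}$, $\tau=1$ and $Bx=\sqrt[3]x-1$. Take $T_i=I$, $\rho_n=0$, $\lambda_1\le\frac18$ and $x_0=x_1=0$.

If $x_{n-1}=x_n=0$, then $0<z_n<y_n\le\lambda_n^2$ and $\lambda_{n+1}\le\sigma\lambda_n^{4/3}\le\sigma\lambda_n/2$. Hence $-\mu_n\ge g(y_n)\ge D(0,z_n)$, so $f_n(0)\ge0$. The iterates therefore remain at $0$, which is not a solution.

## 5. Examples

In this section $X=C$ is Euclidean and $g=\frac12\|\cdot\|^2$. We take
$$x_1=v=0,\quad\sigma=\tfrac12,\quad\lambda_1=1,\quad\rho_n=0,\quad N=1,\quad\delta_{n,0}=\delta_{n,1}=\tfrac12.$$
We let $T_1=2P-I$, where $P$ is the orthogonal projector onto a subspace $F$. Thus $s_n=Pz_n$.

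If $\lambda_n=1$ and $\|Bw_n-By_n\|\le\frac12\|w_n-y_n\|$, then $\lambda_{n+1}=1$, $z_n=w_n-By_n$ and
$$E_n=\{r:\langle u_n,r-w_n\rangle\ge m_n\},\qquad u_n=s_n-w_n,\tag{5.1}$$
where
$$m_n=\tfrac12\|u_n\|^2+\tfrac14\|z_n-y_n\|^2+\tfrac14\|y_n-w_n\|^2-\tfrac12\alpha_n\|s_n\|^2.$$

Suppose that a point lies on the boundaries of two half-spaces and is a positive combination of their inner normals. Then it is the projection of $0$ onto their intersection. When the normals are independent, this projection depends continuously on the half-spaces.

In particular, let $w_n=x_n\ne0$, and let $\bar u_n\neq0$ be the component of $u_n$ orthogonal to $x_n$. If $m_n>0$ and $m_n\langle u_n,x_n\rangle<\|\bar u_n\|^2\|x_n\|^2$, then
$$x_{n+1}=x_n+m_n\bar u_n/\|\bar u_n\|^2.\tag{5.2}$$

For a vector field $d$ and $x\in F\setminus\{0\}$, let $d^\top(x)$ be the component of $Pd(x)$ orthogonal to $x$.

**Lemma 5.1.** *Let $d$ be smooth near a closed curve $\mathcal O\subset F\setminus\{0\}$, with $d^\top\ne0$. Suppose that a smooth positive multiple of $d^\top$ generates a flow $\Phi_t$ on a neighborhood of $\mathcal O$ in $F$, that $\Phi_{2\pi}$ is the identity, and that $\mathcal O$ is an orbit. For $\xi\in\mathcal O$ and small $r_0>0$, there is $\varepsilon_0>0$ with the following property.*

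*Let $Bx=-(\varrho^2-\|x\|^2)^2d(x)$ within distance $r_0$ of $\mathcal O$, and put $\Delta_n=\varrho^2-\|x_n\|^2$. Suppose that*
$$x_k\in F,\qquad\|x_k-\xi\|<\varepsilon_0,\qquad0<\Delta_k<\varepsilon_0,\qquad\lambda_k=1.$$
*For $n\ge k$, take $\theta_n=0$ and $\alpha_n=\Delta_n^6$. Then $\alpha_n\in(0,1)$, $\alpha_n\to0$, and the cluster set of $\{x_n\}$ is a closed curve.*

*Proof.* We work in a fixed small compact neighborhood of $\mathcal O$, and all implied constants depend only on the fields there. Assume inductively that $x_n\in F$ lies in this neighborhood, that $0<\Delta_n<\varepsilon_0$, and that $\lambda_n=1$. Put $\epsilon_n=\Delta_n^2$. Then $y_n=x_n+\epsilon_nd(x_n)$ and
$$By_n=-\epsilon_n'\big(d(x_n)+O(\epsilon_n)\big),\qquad\epsilon_n'=\epsilon_n(1+O(\Delta_n)).$$
Thus $\|By_n-Bx_n\|=O(\epsilon_n\Delta_n)$, while $\|y_n-x_n\|\asymp\epsilon_n$. For small $\varepsilon_0$, (5.1) applies, with
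$$u_n=\epsilon_n'\big(Pd(x_n)+O(\epsilon_n)\big)\in F,\qquad m_n\asymp\epsilon_n^2.$$
Hence (5.2) applies as well. It gives $x_{n+1}\in F$ and, for some $\chi_n\asymp\epsilon_n$,
$$x_{n+1}=\Phi_{\chi_n}(x_n)+O(\epsilon_n^2),\qquad\Delta_n-\Delta_{n+1}=\|x_{n+1}-x_n\|^2\asymp\Delta_n^4.$$
In particular, $0<\Delta_{n+1}<\Delta_n$.

Put $S_n=\chi_k+\dots+\chi_{n-1}$ and $\tilde x_n=\Phi_{-S_n}(x_n)$. By periodicity, the maps $\Phi_t$ are uniformly Lipschitz near $\mathcal O$. Therefore
$$\|\tilde x_{n+1}-\tilde x_n\|=O(\Delta_n-\Delta_{n+1}).$$
Summing gives $\|\tilde x_{n+1}-\xi\|=O(\varepsilon_0)$, so $\operatorname{dist}(x_{n+1},\mathcal O)=O(\varepsilon_0)$. This closes the induction and shows that $\tilde x_n$ converges to some $\xi'$.

Since $\sum\Delta_n^4<\infty$, we have $\Delta_n\to0$, and so $\sum(1-\Delta_{n+1}/\Delta_n)=\infty$. Each term of this series is $O(\chi_n)$. Thus $S_n\to\infty$, while $\chi_n\to0$. The cluster set is therefore the whole orbit of $\xi'$. □

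**Example 5.2.** *There are a compactly supported $C^\infty$ quasi-monotone operator on $\mathbb R^3$ with $M\ne\emptyset$, and admissible parameters with $\theta_n=0$ for $n\ge6$, for which Algorithm 3.3 with $T_1=I$ accumulates on a closed curve.*

We write $X=F=\mathbb C\times\mathbb R=\mathbb R^3$, $o=(0,0,1)$ and $q=(0,0,2)$. Three cuts will bring the iterates close to $o$. They will then follow a small perturbation of a curve of constant width, obtained by Euler's classical construction from a three-cusped curve.

**Step 1: a rotating family of lines.** For $|\zeta|>6$, consider
$$k_\zeta(\psi)=\operatorname{Im}(\zeta e^{-i\psi})-\cos3\psi.$$
Its zeros lie in the two arcs where $|\operatorname{Im}(\zeta e^{-i\psi})|\le1$. On one of these arcs $\operatorname{Re}(\zeta e^{-i\psi})>5$. There $k_\zeta'<0$, and $k_\zeta$ has exactly one zero $\vartheta(\zeta)\in\mathbb R/2\pi\mathbb Z$, which depends smoothly on $\zeta$. Since $k_\zeta(\psi+\pi)=-k_\zeta(\psi)$,
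$$k_\zeta(\psi)\text{ has the sign of }\sin(\vartheta(\zeta)-\psi).\tag{5.3}$$

For $\gamma>0$, let $W=\{(u,s):s<2,\ |u|>6\gamma(2-s)\}$. On $W$ define
$$\psi(u,s)=\vartheta\Big(\frac{u}{\gamma(2-s)}\Big),\qquad d=(ie^{i\psi},\ \gamma\cos3\psi).$$
For $x,x'\in W$ with $x'=(u',s')$ and $\zeta'=u'/(\gamma(2-s'))$, we have $\langle d(x),x'-q\rangle=\gamma(2-s')k_{\zeta'}(\psi(x))$. Consequently,
$$\langle d(x),q-x\rangle=0,\qquad\langle d(x),x'-x\rangle\text{ has the sign of }\sin(\psi(x')-\psi(x)).\tag{5.4}$$

**Step 2: three planes through $o$.** For small $\eta\ge0$, put
$$\nu_1=(0,1,1),\quad\nu_2=(1,-1,\eta),\quad\nu_3=(-1,-1,1),$$
$$e_1=(1,0,0),\quad e_2=(-1-\eta,-1,1),\quad p_1=\tfrac12\nu_1,\quad p_2=o-e_2/\|e_2\|^2.$$
Let $e_3$ be the vector with first coordinate $-1$ that is orthogonal to $p_2$ and $\nu_3$. Let $\xi$ be the point of $o+\mathbb Re_3$ nearest to $0$. Then $e_j\perp\nu_j$ and $e_2\perp\nu_1$. At $\eta=0$,
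$$p_2=\tfrac23\nu_1+\tfrac13\nu_2,\qquad e_3=(-1,1,0),\qquad\xi=o=p_2+\tfrac13\nu_3.$$
Write $Q(\nu)=\{r:\langle\nu,r-o\rangle\ge0\}$. For small $\eta$, the points $p_1,p_2,\xi$ are therefore the projections of $0$ onto, respectively,
$$Q(\nu_1),\qquad Q(p_1)\cap Q(\nu_2),\qquad Q(p_2)\cap Q(\nu_3).\tag{5.5}$$

If $\xi=o$, then $e_3$ is horizontal, so $e_3=(-1,1,0)$, and $e_3\perp p_2$ forces $\eta=0$. Hence for $\eta>0$ we may set $\gamma=\|\xi-o\|/10>0$. As $\eta\to0$, we have $\gamma\to0$, and $(\xi-o)/\gamma$ approaches the horizontal circle of radius $10$.

**Step 3: closed orbits.** In the variable $\hat x=(\hat u,\hat s)=(x-o)/\gamma$, both $\psi$ and $d^\top$ extend smoothly to $\gamma=0$. There $\psi=\vartheta(\hat u)$ and $d^\top=(ie^{i\psi},0)$. The limiting trajectories are
$$\hat u(\psi)=\big(a+\tfrac13\sin3\psi+i\cos3\psi\big)e^{i\psi},$$
because $\hat u'(\psi)=(a-\frac83\sin3\psi)\,ie^{i\psi}$. Those that meet $|\hat u|=10$ stay in $9<|\hat u|<11$, and $\psi$ increases along them at a positive rate.

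By continuous dependence, for small $\eta$ the trajectory $x(\psi)$ through $\xi$ exists for $\psi\in[-\pi,2\pi]$. As $\eta\to0$, its rescaling approaches the set $\{9\le|\hat u|\le11,\ \hat s=0\}$ uniformly.

The reflection $\iota(u,s)=(-\bar u,s)$ satisfies
$$\psi(\iota x)=\pi-\psi(x),\qquad d^\top(\iota x)=-\iota d^\top(x),$$
and it fixes the points with $\psi=\pm\pi/2$. Uniqueness of trajectories gives $x(\psi)=\iota x(\pi-\psi)$, so $x(3\pi/2)=x(-\pi/2)$. The trajectory is thus a closed curve $\mathcal O$, and the same argument applies to nearby trajectories. With $\psi$ as time, the flow hypotheses of Lemma 5.1 hold.

**Step 4: the operator.** For small $c>0$, put $Y_j=o+ce_j$. We keep the field $d$ near $\mathcal O$ only, and assign constant directions near five further points:
$$d=\nu_j\text{ near }Y_j,\qquad d=Y_2-p_1\text{ near }p_1,\qquad d=Y_3-p_2\text{ near }p_2.$$
Note that $d(p_i)\perp p_i$. We claim that, for small $c$ and then small $\eta>0$,
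$$\max\{\langle d(x),x'-x\rangle,\ \langle d(x'),x-x'\rangle\}>0\tag{5.6}$$
whenever $x$ and $x'$ belong to different sets among $\{Y_1\},\{Y_2\},\{Y_3\},\{p_1\},\{p_2\},\mathcal O$.

- *Two of the $Y_j$.* At $\eta=0$ we have $\langle\nu_2,Y_1-Y_2\rangle=\langle\nu_1,Y_3-Y_1\rangle=c$ and $\langle\nu_3,Y_2-Y_3\rangle=3c$.

- *Pairs containing a $p_i$.* As $c,\eta\to0$, the points $Y_j$ and the curve $\mathcal O$ tend to $o$. For $x'$ among them, $\langle d(p_i),x'-p_i\rangle\to\|o-p_i\|^2>0$. Also $\langle d(p_1),p_2-p_1\rangle\to\frac16$.

- *A point $Y_j$ and $x\in\mathcal O$.* At $\eta=0$, the horizontal parts of $e_1,e_2,e_3$ have arguments $\psi_j=0,-\frac{3\pi}4,\frac{3\pi}4$, so $\cos3\psi_j>0$. The horizontal part of $\nu_j$ is $i$ times that of $e_j$. As $\eta\to0$, the quantities $\langle d(x),Y_j-x\rangle$ and $\gamma^{-1}\langle\nu_j,x-Y_j\rangle$ approach fixed positive multiples of $\sin(\psi_j-\vartheta(\hat u))$ and $\operatorname{Im}(\hat ue^{-i\psi_j})$. If the first of these is nonpositive, the second is at least $\cos3\psi_j$ by (5.3). Compactness of $\{9\le|\hat u|\le11\}$ gives (5.6) for small $\eta$.

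In addition, $\langle d(x),q-x\rangle>0$ at the five points. At $Y_j$ it equals the last coordinate of $\nu_j$. At $p_1$ and $p_2$ it tends to $1$ and $\frac23$ as $c,\eta\to0$.

Fix such $c$ and $\eta$. Choose $r_0$ so that the $2r_0$-neighborhoods of the six sets are disjoint, that of $\mathcal O$ lies in $W$, and all these strict inequalities persist on them. Take $\varepsilon_0$ from Lemma 5.1, and choose $\varrho$ with $0<\varrho^2-\|\xi\|^2<\varepsilon_0$.

Set $B=-\phi d$, where $\phi\ge0$ is smooth and compactly supported in these neighborhoods. We require $\phi=\varepsilon$ within distance $r_0$ of the five points, and $\phi=(\varrho^2-\|x\|^2)^2$ within distance $r_0$ of $\mathcal O$.

Two points in different neighborhoods cannot cut off each other, by (5.6). Neither can two points in the same neighborhood, by (5.4) or because $d$ is constant there. Hence $B$ is quasi-monotone, and $q\in M$.

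**Step 5: the iterates.** Take $x_0=-Y_1$ and $\alpha_n=\varepsilon^3$ for $n\le5$, and let $\varepsilon\to0$. When $w_n$ is close to one of the five points, (5.1) holds with $u_n=\varepsilon d$ and $m_n=\frac34\varepsilon^2\|d\|^2+O(\varepsilon^3)$. Using (5.2) and (5.5), we proceed as follows.

1. Take $\theta_1=1$. Then $w_1=Y_1$ and $x_2\to p_1$.
2. Take $\theta_2=0$. Then $x_3\to p_1$, and $x_3-x_2$ is a nonzero multiple of $\bar u_2$.
3. Choose $\theta_3$ so that $w_3=x_2+\bar u_2/\varepsilon$. Then $w_3\to Y_2$ and $x_4\to p_2$.
4. Take $\theta_4=0$. Then $x_5\to p_2$, and $x_5-x_4$ is a nonzero multiple of $\bar u_4$.
5. Choose $\theta_5$ so that $w_5=x_4+\bar u_4/\varepsilon$. Then $w_5\to Y_3$ and $x_6\to\xi$.

For a fixed small $\varepsilon$, Lemma 5.1 applies with $k=6$. □

**Example 5.3.** *In $\mathbb R^4$ there are a smooth Lipschitz quasi-monotone operator with property* (L) *and a reflection $T_1$, with $\Gamma\ne\emptyset$, for which Algorithm 3.3 with $\theta_n\equiv0$ and suitable $\alpha_n$ accumulates on a circle.*

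Write $x=(u,s,t)\in\mathbb C\times\mathbb R^2$, let $F=\{t=0\}$, and put
$$Ax=(iu-t,\ -t,\ \operatorname{Re}u+s-1).$$
The linear part of $A$ is skew, so $A$ is monotone. Its only zero is $q=(0,1,0)\in F$. For $d=-A$ we have $d^\top=(-iu,0,0)$ on $F\setminus\{0\}$, which generates a rotation. Apply Lemma 5.1 with $\xi=(\frac18,\frac18,0)$ and $r_0\le\frac1{20}$. Choose $\varrho$ close to $\|\xi\|$ with $0<\varrho^2-\|\xi\|^2<\varepsilon_0$.

Let $B=\phi A$, where $\phi\ge0$ is smooth, constant outside a ball, and zero exactly on the sphere $\|x\|=\varrho$. We require $\phi=\varepsilon$ for $\|x\|\le\frac1{10}$, and $\phi=(\varrho^2-\|x\|^2)^2$ for $\big|\|x\|-\|\xi\|\big|\le r_0$.

Then $B$ is Lipschitz and quasi-monotone, and $q\in\Gamma$. The set $VI(X,B)$ consists of a sphere and a point, so (L) holds by Lemma 2.3.

For small $\varepsilon$ and any $\alpha_1\in(0,1)$, the first iteration gives
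$$y_1=(0,0,\varepsilon),\quad z_1=(\varepsilon^2,\varepsilon^2,\varepsilon),\quad u_1=(\varepsilon^2,\varepsilon^2,0),\quad m_1=\tfrac14\varepsilon^2+O(\varepsilon^4).$$
Hence $\lambda_2=1$ and $x_2=m_1u_1/\|u_1\|^2=\xi+O(\varepsilon^2)$ lies in $F$. Lemma 5.1 applies with $k=2$. □

## 6. Conclusion

Under Assumptions 3.1 and 3.2, quasi-monotonicity forces the inertial hybrid Tseng method to converge in dimension at most two, but not in dimension three. Without fixed point mappings, either property (L) or cyclic quasi-monotonicity gives strong convergence in any dimension. Property (L) no longer suffices once a fixed point mapping is added. Both divergent examples satisfy all the hypotheses of [11].

Example 5.2 uses three nonzero inertial parameters to reach its closed orbit. We do not know whether divergence is possible when $\theta_n\equiv0$ and every $T_i=I$.
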